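# Global stability of the splay state in networks of neurons coupled by broad or weak pulses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ identical, globally coupled integrate-and-fire neurons with a smooth positive velocity field $F$, coupling $g$, and linearly rising pulses of width $1/\alpha$, such as $\alpha$-pulses. Let $F$ be nonincreasing and nonconstant, and let $0<g<1$. We prove that, beyond a pulse width independent of $N$, every initial condition with distinct membrane potentials converges to the splay state. The rate is at least of order $g\alpha^2/N^2$. For a fixed pulse width, $F(0)\ne F(1)$, weak coupling and large $N$, the linear stability condition of Abbott and van Vreeswijk already implies this global convergence. In that regime we obtain the sharp threshold for leaky neurons with excitatory $\alpha$-pulses. The proofs rest on a balance law for an entropy of the interspike intervals.

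## 1 Introduction

A description of the regimes of a neural network is incomplete until one knows which initial conditions lead to them. For synchrony, the model answer is the theorem of Mirollo and Strogatz [1]: identical leaky oscillators exchanging excitatory $\delta$-pulses end up firing together from almost every initial condition. Pulses with a finite rise time behave differently. When they are broad, excitation favours the *splay state*, in which the neurons fire in turn at equal intervals [2,3].

The existing theory of this regime is essentially linear. Abbott and van Vreeswijk [2] computed the long-wavelength spectrum of the infinite network. Finite networks were studied in [4–6]. Olmi, Politi and Torcini [7] found, by an expansion in $1/N$, that the short-wavelength Floquet exponents are of order $1/N^2$ and proportional to the jump $F(1)-F(0)$; see also [8].

Global results are available for instantaneous pulses and a monotone phase response, where the dynamics contracts a distance [9–11]. For pulses of finite width, pairs and small networks have been analysed [12,13]. Even after averaging, the coupling function is then neither odd nor monotone, a case in which global analysis is described as elusive in [14]. We know of no global convergence theorem for such pulses and arbitrary $N$.

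In this paper we show that the jump identified in [7] controls the whole phase space. For a monotone field and sufficiently broad pulses, the sign of $g(F(0)-F(1))$ decides between global convergence to the splay state and collapse of the shortest interspike interval. This holds for every $N\ge2$, for excitation $0<g<1$ and for moderate inhibition. For a general discontinuous field, weak coupling and large $N$, stability of the long wavelengths implies global convergence.

Ordinary averaging would give thresholds that shrink with $N$, because the damping of short wavelengths vanishes as $N\to\infty$. We follow instead an entropy of the interspike intervals. Its production is comparable to the variance of the firing phases about equal spacing, *uniformly in $N$*. We bound all corrections by a small multiple of the same variance. The monotonicity of an entropy is known for the mean-field Kuramoto model [15], and a related Lyapunov function appears in [16]. One step below adapts the classical argument that equal spacing minimizes a convex pair energy.

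Section 2 presents the model and the theorems. Section 3 constructs the splay state and gives a priori bounds. The entropy balance is derived in Section 4, and the theorems are proved in Section 5. Section 6 discusses what remains open. The longer calculations are in two appendices.

## 2 Model and main results

The membrane potentials obey

$$\dot u_i=F(u_i)+gE(t),\qquad E(t)=E_{\rm in}(t)+\frac1N\sum_nK(t-t_n),\qquad K(t)=\alpha\,\kappa(\alpha t). \tag{1}$$

A neuron reaching $u=1$ fires and is reset to $0$. The $t_n$ are the firing times of the whole network, and $\tau_n=t_{n+1}-t_n$.

The field $F\in C^\infty[0,1]$ is positive, with minimum $F_-$ and maximum $F_+$. The pulse shape $\kappa\ge0$ vanishes on $(-\infty,0]$ and is smooth on $[0,\infty)$. We assume $\kappa'(0)>0$ (right derivative), $\int\kappa=1$, and $|\kappa^{(j)}(s)|\le C_j{\rm e}^{-c_*s}$ for some $c_*>0$ and all $j$. The *$\alpha$-pulse model* has $\kappa(s)=s{\rm e}^{-s}$ and $E_{\rm in}=(E_0+E_1t){\rm e}^{-\alpha t}$, so its phase space has dimension $N+2$.

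Fix any $g_+\in(0,1)$ and $\alpha_+<\infty$. Throughout,

$$N\ge2,\qquad0<\alpha\le\alpha_+,\qquad-\frac{F_-}{8F_+}\le g\le g_+,\qquad g\ne0. \tag{2}$$

No splay state exists for $g\ge1$, as one sees by integrating (1) over a period.

An initial condition, and its orbit, is *admissible* if the potentials are distinct points of $[0,1)$ and $E_{\rm in}$ is continuous, nonnegative and bounded by some multiple of ${\rm e}^{-c_*\alpha t}$. For $g<0$ we also require $|g|E_{\rm in}\le F_-/4$. Distinctness is necessary, since equal potentials remain equal.

The period $T$ of the infinite network, the phase $\Theta$ and the phase response $Z$ are defined by

$$\mathcal F=F+\frac gT,\qquad\Theta(u)=\int_0^u\frac{dv}{\mathcal F(v)},\qquad\Theta(1)=T,\qquad Z(\Theta(u))=\frac1{\mathcal F(u)}. \tag{3}$$

When $|g|\alpha$ is small, Lemma 4 provides a splay state $t_n=nT_N/N$ with $T_N$ close to $T$. We call it *globally attracting* if, for every admissible orbit, there are $t_*$ and $M$ such that

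$$\Big|t_n-t_*-\frac{nT_N}N\Big|\le M\exp\Big(-c\,\frac{|g|\alpha^2}{N^2}\,t_n\Big). \tag{4}$$

Here $c>0$ is independent of $N,g,\alpha$ and the orbit. The field and the potentials then converge to those of a time shift of the splay state.

**Theorem 1 (broad pulses).** *Let $F$ be monotone with $F(0)\ne F(1)$. There is $\alpha_0>0$, depending only on $F,\kappa,g_+$, such that the following holds for all parameters (2) with $\alpha\le\alpha_0$.*

*(a) If $g(F(0)-F(1))>0$, the splay state is globally attracting. In the $\alpha$-pulse model it is also linearly stable.*

*(b) If $g(F(0)-F(1))<0$, then on every admissible orbit either $\tau_n\to T_N/N$, or $\min_{0\le i<N}\tau_{n+i}\to0$ exponentially. In the $\alpha$-pulse model the second alternative holds for almost every admissible initial condition.*

For general $F$, put $\omega_k=2\pi k/T$ and

$$\lambda_k={\rm Re}\Big[\frac{{\rm i}\omega_kg}{T^2}\int_0^\infty K(t){\rm e}^{-{\rm i}\omega_kt}dt\int_0^TZ(\theta){\rm e}^{{\rm i}\omega_k\theta}d\theta\Big],\qquad k\ge1. \tag{5}$$

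These are the first-order long-wavelength growth rates of [2].

**Theorem 2 (large networks).** *For every $c_0>0$ there are $\delta_0>0$ and $N_0$, depending also on $F,\kappa,g_+,\alpha_+$, such that the following holds for all parameters (2) with $|g|\alpha\le\delta_0$ and $N\ge N_0$.*

*(a) If $\lambda_k\le-c_0|g|\alpha^2/k^2$ for all $k\ge1$, the conclusions of Theorem 1(a) hold.*

*(b) If $\lambda_k\ge c_0|g|\alpha^2$ for some $k$, the splay state is linearly unstable.*

**Corollary 3 (weak coupling).** *Fix $\alpha$, the sign of $g$, and $F$ with $F(0)\neq F(1)$. Let $\ell_k=\lim_{g\to0}\lambda_k/|g|$. There are $g_0>0$ and $N_0$ such that, for $0<|g|\le g_0$ and $N\ge N_0$, the splay state is globally attracting if all $\ell_k<0$, and linearly unstable if some $\ell_k>0$.*

*For $F=a-u$ with $a>1$ and excitatory $\alpha$-pulses, these two cases are $\alpha<\alpha_c$ and $\alpha>\alpha_c$, where*

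$$\alpha_c=\sqrt{1+4\pi^2/T_0^2}-1,\qquad T_0=\log\frac a{a-1}.$$

**Conventions.** We write

$$h=1/N,\qquad\varepsilon=g\alpha^2,\qquad\delta=|g|\alpha .$$

Positive constants $c,C$, and those in $O(\cdot)$, depend only on $F,\kappa,g_+,\alpha_+$ and, where relevant, $c_0$. A constant $M$ may also depend on $N,g,\alpha$ and the orbit. We always take $\delta$ smaller than a constant $c$; note that $|\varepsilon|\le C\delta$. We extend $F$ smoothly to $\mathbb R$, with $F\ge F_-/2$ and with $F$ and all its derivatives bounded. This extends $\Theta$ and $Z$.

## 3 Splay state solution

We use the trapezoidal estimate

$$\Big|\frac{f(v)+f(v+\Delta)}2-\frac1\Delta\int_v^{v+\Delta}f\Big|\le\Delta\int_{(v,v+\Delta)}|f''|. \tag{6}$$

On $\mathbb R$, $K''$ is a measure of total variation $O(\alpha^2)$. Suppose that a doubly infinite sequence $(v_q)$ has all its gaps in $[\Delta_-,\Delta_+]$, with $\Delta_+\le C$. Summing (6) gives

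$$\frac1{\Delta_+}-C\alpha^2\le\sum_qK(t-v_q)\le\frac1{\Delta_-}+C\alpha^2. \tag{7}$$

The upper bound also holds for finite sequences, which can be prolonged.

Let $r(I)=\big(\int_0^1du/(F+I)\big)^{-1}$ be the firing rate under a constant input $I$. Then (3) says $1/T=r(g/T)$. The gain of this feedback loop is

$$G=g\,r'(g/T)=\frac g{T^2}\int_0^TZ .$$

**Lemma 4.**

*(i) The period $T$ exists and is unique, $c\le T\le C$, and $|G|\le1-c$.*

*(ii) Every admissible orbit exists for all time, and its neurons fire at distinct times in a fixed cyclic order. For all large $t$ and $n$,*

$$|g(E(t)-1/T)|\le C|\varepsilon|,\qquad|t_{n+N}-t_n-T|\le C|\varepsilon|. \tag{8}$$

*(iii) There is a splay state of period $T_N=T+O(\varepsilon)$.*

*Proof.* While $-F_-<I_1\le gE\le I_2$, consecutive spikes of one neuron are separated by a time in $[1/r(I_2),1/r(I_1)]$. Let $\underline E$ and $\overline E$ be the lower and upper limits of $E$.

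Suppose $g>0$. The function $E/r(gE)=\int_0^1E\,du/(F+gE)$ increases from $0$ to $1/g>1$. Hence $T$ is unique, and $F_-\le1/T\le F_+/(1-g)$. The gain $G$ is the mean over $\theta$ of $(g/T)/\mathcal F$, so $G\le1-c$. The quotient $(E-r(gE))/(E-1/T)$ is thus positive and continuous. It tends to $1-g$ at infinity, so it is at least $c$, uniformly in $g\in[0,g_+]$.

On any time interval $[0,t]$, (7) gives $\max E\le\sup E_{\rm in}+F_++g\max E+C\alpha^2$. Thus $E$ is bounded and spikes do not accumulate. Since the influence of early spikes fades, (7) also gives

$$\overline E\le r(g\overline E)+C\alpha^2,\qquad\underline E\ge r(g\underline E)-C\alpha^2 .$$

Both limits are therefore $1/T+O(\alpha^2)$.

Suppose $g<0$. As long as $|g|E\le F_-/2$, (7) gives $|g|E\le F_-/4+F_-/8+C|\varepsilon|<F_-/2$. So this bound persists forever. For $-F_-/2\le I\le0$ we have $r\le F_+$ and $0<r'\le r/(F_-+I)\le2F_+/F_-$. Hence $E\mapsto r(gE)$ is a contraction of $[0,F_-/(2|g|)]$ with constant $1/4$, which gives (i). Moreover,

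$$r(g\overline E)-C\alpha^2\le\underline E\le\overline E\le r(g\underline E)+C\alpha^2,$$

so both limits are again $1/T+O(\alpha^2)$.

In both cases (8) follows. The cyclic order is preserved because all neurons solve the same scalar equation with positive velocity.

Finally, equally spaced spikes of period $S$ generate the field $1/S+O(\alpha^2)$, by (7). The time from reset to threshold in this field is continuous in $S$ and equals $1/r(g/S)+O(\varepsilon)$. The function $S-1/r(g/S)$ vanishes at $T$ with derivative $1-G\ge c$. The intermediate value theorem gives (iii). ∎

## 4 Event driven entropy balance

### 4.1 The interaction function

Let $K_S(t)=\sum_{q\in\mathbb Z}K(t+qS)$ and

$$W(x,S)=-\alpha^{-2}\int_0^SK_S'(t-Sx)Z(t)\,dt,\qquad W(x)=W(x,T). \tag{9}$$

This is a continuous, $1$-periodic function of $x$ with mean zero. The following facts are proved in Appendix A.

**Lemma 5.** *For $0\le x\le1$ and $|S-T|\le T/2$, $W(x,S)$ and each of its derivatives are $O(1)$. Moreover,*

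$$\varepsilon\int_0^1W''(x)(1-\cos2\pi kx)\,dx=-(2\pi k)^2T\lambda_k,\qquad J:=\int_0^1W''=\kappa'(0)T\,(Z(T)-Z(0)). \tag{10}$$

*Finally, $W=W_0+O(\alpha)$ in $C^3[0,1]$, where $W_0$ is continuous, periodic and of mean zero, and $W_0''(x)=\kappa'(0)T^2Z'(Tx)$ on $(0,1)$.*

A *configuration* is a strictly increasing sequence $(x_j)_{j\in\mathbb Z}$ with $x_{j+N}=x_j+1$. Put $\xi_j=x_j-jh$, and let $\mathcal V(x)$ be the variance of $\xi_0,\dots,\xi_{N-1}$. Define

$$\mathcal M_i(x)=h\sum_{j=1}^N\int_0^1W\big(x_{i+j}-(1-\sigma)x_i-\sigma x_{i+1}\big)d\sigma,\qquad\mathcal D(x)=h\sum_{i=0}^{N-1}\mathcal M_i(x).$$

The quantity $\varepsilon\mathcal D$ will be the entropy production per cycle.

The argument of $W$ lies in $[0,1]$. It equals $v+\xi_{ij}$, where $v=h(j-\sigma)$ and $\xi_{ij}=\xi_{i+j}-(1-\sigma)\xi_i-\sigma\xi_{i+1}$. Since $\int W=0$ and $\sum_i\xi_{ij}=0$,

$$\mathcal D=h^2\sum_{i,j}\int_0^1\big[W(v+\xi_{ij})-W(v)-W'(v)\xi_{ij}\big]d\sigma,\qquad|\mathcal D|\le2\sup_{(0,1)}|W''|\;\mathcal V. \tag{11}$$

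### 4.2 Expansion along a spike train

For a strictly increasing sequence $(t_n)_{n\in\mathbb Z}$, put $y_n=t_n-nhT_N$ and $p_n=y_{n+N}-y_n$. We call the sequence a *train* if $|p_n|\le C|\varepsilon|$ for all $n$. For any sequence $f$, write $\overline f_n=h\sum_{i=0}^{N-1}f_{n+i}$. The local distance of a train from the splay state is measured by

$$\rho_n^2=h\sum_{j=0}^{N-1}(y_{n+j}-y_n)^2,\qquad P_n^2=\overline{p^2}_n,$$

$$m_n^2=\rho_n^2+(y_{n+1}-y_n)^2+\varepsilon^{-2}\Big(p_n^2+p_{n+1}^2+\sum_{l\ge1}\alpha{\rm e}^{-\nu\alpha l}P_{n-lN}^2\Big). \tag{12}$$

Here $\nu>0$ is a fixed constant, smaller than $c_*T/2$ and than the decay constants of Appendix B. Note that $m_n\le C$.

Fix $n$. We interpolate between the splay state and the given train by setting, for $0\le\beta\le1$,

$$\eta_j=y_{n+j}-y_n,\qquad s_j=jhT_N+\beta\eta_j,\qquad S=s_N,\qquad e(t)=g\Big(h\sum_jK(t-s_j)-\frac1T\Big).$$

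By (7), $e=O(\varepsilon)$. For $i=0,1$, let $\theta_i$ solve the phase equation $\dot\theta=1+e(t)Z(\theta)$ with $\theta_i(s_i)=0$, without reset. Define

$$Q_n(\beta)=\theta_0(s_N),\qquad L_n(\beta)=\log\frac{\theta_0(s_N)-\theta_1(s_N)}{s_1}-\log\frac{\theta_1(s_{N+1})-\theta_1(s_N)}{s_{N+1}-s_N}.$$

Let $x^n(\beta)$ be the configuration with $x^n_j=s_j/S$ for $0\le j\le N$.

The condition for firing is $Q_n=T$. Since $\theta_1(s_{N+1})=Q_{n+1}$,

$$L_n=\log\frac{s_{N+1}-s_N}{s_1}+\log\Big(1+\frac{Q_n-Q_{n+1}}{\theta_1(s_{N+1})-\theta_1(s_N)}\Big). \tag{13}$$

At $\beta=0$ we have $Q_n=T$ and $L_n=0$ exactly. The last denominator is then a number $d=hT_N(1+O(\varepsilon))$ independent of $n$. Consequently,

$$L_n'(0)=\frac{p_{n+1}-p_n}{hT_N}+\frac{Q_n'(0)-Q_{n+1}'(0)}d. \tag{14}$$

For a $C^1$ function $f$ of $\beta$, we write $f=\mathcal O(a)$ *with weight $m$* if

$$|f|\le C|a|,\qquad|f'|\le C|a|m,\qquad{\rm Lip}(f')\le C|a|m^2 .$$

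The next proposition, proved in Appendix B, is the source of the uniformity in $N$.

**Proposition 6.** *For every train, with weight $m_n$,*

$$Q_n=S+\mathcal O(\varepsilon),\qquad L_n=\varepsilon\mathcal M_0(x^n)+\mathcal O(\varepsilon\delta). \tag{15}$$

*There are also numbers $0\le w_l\le C\alpha{\rm e}^{-\nu\alpha l}$, independent of $n$ and with $\sum w_l\le|G|+C\delta$, such that*

$$|Q_n'(\beta)-p_n|\le C|\varepsilon|(\rho_n+|p_n|)+\sum_{l\ge1}w_lP_{n-lN}. \tag{16}$$

### 4.3 The balance law

Take an admissible orbit. Shift time and indices so that (8) holds for $t\ge t_0=0$ and $n\ge0$. For $n<0$, redefine $t_n=t_{n+N}-t_N$ recursively. This gives a train. For $t\geq 0$, its field differs from the true field by at most $M{\rm e}^{-c_*\alpha t}$.

Let $\chi_n$ denote any bound of the form $M{\rm e}^{-\nu\alpha nh}$. Define

$$H_n=h\sum_{i=0}^{N-1}\varphi\Big(\frac{\tau_{n+i}}{hT_N}\Big),\qquad\varphi(z)=z-1-\log z\ge0,$$

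and put $V_n=\mathcal V(x^n(1))$ and $D_n=\mathcal D(x^n(1))$.

**Proposition 7.** *For $n\ge0$ there are numbers $B_n$, with $|B_n|\le C|\varepsilon|m_n^2+\chi_n$, such that $X_n=H_n-B_n$ satisfies*

$$|X_n-X_{n+N}-\varepsilon D_n|\le C|\varepsilon|\delta\,\big(m_n^2+\overline{m^2}_n\big)+\chi_n. \tag{17}$$

*Furthermore, with $0\le\tilde w_l\le C\alpha{\rm e}^{-\nu\alpha l}$ and $\sum\tilde w_l\le1-c$,*

$$p_n^2\le\sum_{l\ge1}\tilde w_lP_{n-lN}^2+C\varepsilon^2\rho_n^2+\chi_n. \tag{18}$$

*Proof.* With the true field in place of $e$, the firing conditions hold at $\beta=1$. By Appendix B.1, $Q_n$ and $L_n$ are Lipschitz functions of the field in the supremum norm. So (13) gives

$$|Q_n(1)-T|+|L_n(1)-\log(\tau_{n+N}/\tau_n)|\le\chi_n .$$

Integrating (16) over $\beta$ yields $|p_n|\le\sum\tilde w_lP_{n-lN}+C|\varepsilon|\rho_n+\chi_n$, where $\tilde w_l=w_l/(1-C|\varepsilon|)$. The Cauchy–Schwarz inequality gives (18).

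Since $S$ is affine in $\beta$, (15) gives ${\rm Lip}(Q_n')\le C|\varepsilon|m_n^2$. As $|Q_n(1)-Q_n(0)|\le\chi_n$, the number $B_n=hQ_n'(0)/d$ satisfies the stated bound. Averaging (14) over $N$ consecutive indices, and using $p_{n+1}-p_n=\tau_{n+N}-\tau_n$, we obtain

$$X_n-X_{n+N}=\overline L_n(1)-\overline L_n{}'(0)+O(\chi_n). \tag{19}$$

For $0\le i<N$ and $0\le j\le N$,

$$x^{n+i}_j=\frac{s_{i+j}-s_i}{T_N+\beta p_{n+i}},\qquad x^n_{i+j}-x^n_i=\frac{s_{i+j}-s_i+\beta\,\mathbf 1_{i+j>N}\,(p_n-p_{n+i+j-N})}{T_N+\beta p_n}.$$

Both are $\mathcal O(1)$, and they differ by $\mathcal O(\varepsilon)$, with squared weight

$$(y_{n+i+j}-y_{n+i})^2+m_n^2+m_{n+i}^2+\mathbf 1_{i+j>N}\,m^2_{n+i+j-N}.$$

The mean of this expression over $i,j$ is at most $C(m_n^2+\overline{m^2}_n)$. By (15) and the rules at the start of Appendix B,

$$\overline L_n(\beta)=\varepsilon\mathcal D(x^n(\beta))+\mathcal O(\varepsilon\delta)$$

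with squared weight $m_n^2+\overline{m^2}_n$. Now $\overline L_n(0)=0$, and $\mathcal D(x^n(\beta))=O(\beta^2)$ by (11). Taylor's formula for the remainder turns (19) into (17). ∎

## 5 Nonlinear stability analysis

### 5.1 Sign of the entropy production

The quadratic part of (11) is diagonal in the discrete Fourier basis. It equals $\sum_{k=1}^{N-1}q_k|\hat\xi_k|^2$, where $\mathcal V=\sum_{k=1}^{N-1}|\hat\xi_k|^2$. With $\phi=2\pi kh$ and $z_\sigma=1-\sigma+\sigma{\rm e}^{{\rm i}\phi}$,

$$q_k=q_{N-k}=\frac h2\sum_{j=1}^N\int_0^1W''(h(j-\sigma))\,|{\rm e}^{{\rm i}\phi j}-z_\sigma|^2d\sigma .$$

For $1\le k\le N/2$ there are two estimates:

$$q_k=\int_0^1W''(x)(1-\cos2\pi kx)\,dx+O(k^2h^2),\qquad q_k=J\,\frac{5+\cos\phi}6+O(1/k). \tag{20}$$

The first follows from $z_\sigma={\rm e}^{{\rm i}\phi\sigma}+O(\phi^2)$. For the second, replace $W''(h(j-\sigma))$ by $W''(hj)$ and expand the square. Summation by parts gives $h\sum_jW''(hj){\rm e}^{{\rm i}\phi j}=O(1/k)$, while $\int_0^1|z_\sigma|^2d\sigma=(2+\cos\phi)/3$.

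**Lemma 8.** *Let $W$ be any continuous periodic function of mean zero with $\|W\|_{C^3[0,1]}\le C$. Suppose that $\int_0^1W''(1-\cos2\pi kx)\,dx\ge c$ for all $k\ge1$. Then there are $c'>0$ and $N_0$, depending only on $c,C$, such that $\mathcal D\ge c'\mathcal V$ on all configurations with $N\ge N_0$.*

*Proof.* Translate the configuration so that $\sum_{j<N}\xi_j=0$. Let $\xi(v)$ be the piecewise linear interpolant with $\xi(jh)=\xi_j$, and let $x(v)=v+\xi(v)$. On the circle, let $\pi_0=h\sum_j\delta_{x_j}$, and let $\pi_1$ be the image of Lebesgue measure under $x(\cdot)$. Then $\mathcal D=\int f\,d\pi_0$, where $f=W*\pi_1$.

Define $Y$ by $Y(x(v))=-\xi(v)$. Then $Y'=\pi_1-1$, $\int Y=0$, and

$$\|Y\|_2^2=\int_0^1\xi^2(1+\xi')\,dv=\int_0^1\xi^2dv\in[\mathcal V/3,\mathcal V].$$

Two integrations by parts turn the hypothesis into $\int W\cos2\pi kx\ge c/(2\pi k)^2$. Parseval's identity therefore gives $\int f\,d\pi_1\ge c\|Y\|_2^2$.

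On the circle, $W''$ is a finite measure and $f'=W''*Y$. Hence $|\int f\,d(\pi_0-\pi_1)|\le h\|f'\|_1\le Ch\|Y\|_2$, and

$$\mathcal D\ge c\mathcal V/3-Ch\sqrt{\mathcal V}.$$

This proves the claim when $\mathcal V\ge C_1h^2$, for a large constant $C_1$.

If $\mathcal V<C_1h^2$, then $\max|\xi_j|\le\sqrt{C_1h}$. So $\mathcal D$ differs from its quadratic part by $O(\sqrt h\,\mathcal V)$. Letting $k\to\infty$ in the hypothesis gives $J\ge c$. The second estimate in (20) gives $q_k\ge c/2$ for all $k$ above a constant. The first gives the same for the remaining $k$ once $N$ is large. ∎

**Lemma 9.** *Let $F$ be monotone with $F(0)\ne F(1)$. If $\alpha$ is below a constant, then ${\rm sign}(F(0)-F(1))\,\mathcal D\ge c\mathcal V$ on all configurations, for all $N\ge2$.*

*Proof.* The functional $\mathcal D$ is linear in $W$. By (11) and Lemma 5, it suffices to treat $W_0$. Suppose $F$ is nonincreasing; otherwise use $-W_0$. Since $Z'=-F'Z$, we have $W_0''\ge0$ on $(0,1)$, and $W_0''\ge c$ on an interval $I$ of length at least $c$. Lemma 8 therefore applies and settles $N\ge N_0$.

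Let $N<N_0$. Every bracket in (11) is nonnegative. It is at least $c\xi_{ij}^2$ when $v$ lies in the middle third of $I$. For some $j$, this happens on a $\sigma$-interval of length at least $c$. As $\xi_{ij}$ is affine in $\sigma$ with slope $\xi_i-\xi_{i+1}$,

$$\mathcal D\ge ch^2\sum_i(\xi_{i+1}-\xi_i)^2\ge c'\mathcal V,$$

where the last step uses $N<N_0$. ∎

### 5.2 Summation of the balance law

**Proposition 10.** *Let $\delta$ be small enough.*

*(a) If $\varepsilon\mathcal D\ge c|\varepsilon|\mathcal V$ on all configurations, the splay state is globally attracting.*

*(b) If $\varepsilon\mathcal D\le-c|\varepsilon|\mathcal V$ on all configurations, every admissible orbit satisfies one of the alternatives of Theorem 1(b).*

*Proof.* Write $\langle f\rangle=\sum_{n\ge0}\Omega_nf_n$. We use two kinds of weights:

- $\Omega_n=\mathbf 1_{n\le R}$, in which case we set $\gamma=0$;
- $\Omega_n={\rm e}^{\gamma h\min(n,R)}$ with $0<\gamma\le|\varepsilon|$, used only once $\sum m_n^2$ and $\sum V_n$ are known to be finite.

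Constants $M$ are independent of $R$. For bounded $f\ge0$ and any shift $j$, both kinds satisfy

$$\langle f_{\,\cdot-j}\rangle\le{\rm e}^{\gamma h|j|}\big(\langle f\rangle+|j|\sup f\big). \tag{21}$$

Since $\gamma\le\delta\alpha$, we have $\sum\tilde w_l{\rm e}^{\gamma l}\le1-c$ and $\langle\chi\rangle\le M$. Thus (18) gives

$$\langle p^2\rangle\le C\varepsilon^2\langle\rho^2\rangle+M.$$

For $0\le j<N$ we have $y_{n+j}-y_n=(T_N+p_n)\xi_j+jhp_n$, where $\xi$ belongs to $x^n(1)$. Also $y_{n+j+N}=y_{n+j}+p_{n+j}$. So the variance of $y_n,\dots,y_{n+2N-1}$ is at most $C(V_n+p_n^2+P_n^2)$. Up to a constant, this variance bounds the mean of $\rho_{n+i}^2+(y_{n+i+1}-y_{n+i})^2$ over $0\le i<N$. By (21),

$$\langle\rho^2\rangle+\langle(y_{\cdot+1}-y)^2\rangle\le C\langle V\rangle+C\langle p^2\rangle+M .$$

The last two displays, with (12) and (21), give

$$\langle m^2\rangle\le C\langle V\rangle+M. \tag{22}$$

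Inserting this in (17),

$$\big|\langle X-X_{\cdot+N}\rangle-\varepsilon\langle D\rangle\big|\le C|\varepsilon|\delta\langle V\rangle+M. \tag{23}$$

(a) For small $\delta$, (23) gives

$$c|\varepsilon|\langle V\rangle\le\langle X-X_{\cdot+N}\rangle+M .$$

With the first weights, the right side telescopes. It is at most $M$, because $H_n\ge0$ and $B_n$ is bounded. Hence $\sum V_n$ and $\sum m_n^2$ are finite. In particular $\tau_n\to hT_N$, and so $H_n\le CN^2\,\overline{m^2}_n$ for large $n$.

Now use the second weights. Summation by parts and (22) give

$$\langle X-X_{\cdot+N}\rangle\le M+\gamma\langle|X|\rangle\le M+C\gamma N^2\langle V\rangle .$$

Choose $\gamma=c'|\varepsilon|/N^2$ with $c'$ small. Then $\langle V\rangle\le M$. Letting $R\to\infty$ in (22) yields $\sum{\rm e}^{\gamma hn}m_n^2<\infty$. Thus $|y_{n+1}-y_n|\le M{\rm e}^{-\gamma hn/2}$, which implies (4).

(b) If $\sum V_n<\infty$, then (22) gives $\tau_n\to hT_N$. Suppose instead that the sum diverges. With the first weights, (23) gives

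$$\sum_{n=R+1}^{R+N}H_n\ge c|\varepsilon|\sum_{n=0}^RV_n-M .$$

The increments $H_{n+1}-H_n$ are bounded, because $\tau_n$ and $\log(\tau_{n+N}/\tau_n)$ are. Hence

$$-\log\min_{0\le i<N}\tau_{R+i}\ge H_R-M\ge c|\varepsilon|h\sum_{n=0}^RV_n-M. \tag{24}$$

So the shortest interval tends to zero. For large $n$, some gap of $x^n(1)$ is then below $h/2$, which forces $V_n\ge h^3/8$. Now (24) gives exponential decay. ∎

### 5.3 Unstable Floquet multipliers

The quantity $Q_n'(0)$ is linear in $y$, and the equations $Q_n'(0)=0$ are the dynamics linearized at the splay state. Linear instability means that they have a solution $y_n=\mu^n$ with $|\mu|>1$. In the $\alpha$-pulse model, such a $\mu$ is an eigenvalue of the linearized event driven map.

**Lemma 11.** *If $\varepsilon q_k\le-c|\varepsilon|k^2$ for some $1\le k\le N/2$, and $\delta$ is small enough, the splay state is linearly unstable.*

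*Proof.* At equal spacing, integration by parts in $\sigma$ and summation by parts in $j$ give the differential

$$d\mathcal M_0[\xi]=-\sum_{j=1}^NW(jh)\big[(\xi_{j+1}-\xi_j)-(\xi_1-\xi_0)\big].$$

For $\xi_j={\rm e}^{{\rm i}\phi j}$ this equals $-N({\rm e}^{{\rm i}\phi}-1)\Lambda$, where $\Lambda=h\sum_jW(jh)({\rm e}^{{\rm i}\phi j}-1)$.

Since $W$ has mean zero, $\sum_i(x_{i+1}-x_i)\mathcal M_i=0$. Therefore $\mathcal D=-\sum_i(\xi_{i+1}-\xi_i)\mathcal M_i$. Comparing quadratic parts,

$$q_k=N^2|{\rm e}^{{\rm i}\phi}-1|^2\,{\rm Re}\,\Lambda. \tag{25}$$

In particular, $\varepsilon\,{\rm Re}\,\Lambda\le-c|\varepsilon|$.

Take $y_n=\mu^n$ with $\mu={\rm e}^{{\rm i}\phi+\varepsilon h\zeta}$ and $|\zeta+\Lambda|\le1$. Then $m_0\le C$. The bound on the first derivative at $\beta=0$ in (15) is homogeneous in $y$. It therefore holds for all finitely supported complex $y$, and by truncation for this $y$, since $|\varepsilon|\ll\alpha$. The derivative of $x_j^0$ at $\beta=0$ is $({\rm e}^{{\rm i}\phi j}-1)/T_N+O(\varepsilon)$. Hence (14) becomes

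$$\frac{1-\mu}d\,Q_0'(0)=-\frac{\varepsilon N({\rm e}^{{\rm i}\phi}-1)}{T_N}(\zeta+\Lambda)+O(\varepsilon\delta).$$

The left side is analytic in $\zeta$, and $N|{\rm e}^{{\rm i}\phi}-1|\ge4$. Rouché's theorem gives a zero $\zeta=-\Lambda+O(\delta)$, for which $|\mu|>1$. There $Q_n'(0)=\mu^nQ_0'(0)=0$ for all $n$. ∎

*Remark.* For $\alpha$-pulses, inserting the leading term of the second estimate (20) into (25) gives

$$-\frac{\varepsilon\,{\rm Re}\,\Lambda}T\simeq\frac{g\alpha^2}{12N^2}\,\frac{F(1)-F(0)}{\mathcal F(1)\mathcal F(0)}\Big(\frac6{1-\cos\phi}-1\Big).$$

This is exactly the short-wavelength spectrum of [7]. The agreement is a consistency check and is not used in the proofs.

### 5.4 Proofs of the main results

The convergence in Theorem 1(a) and the dichotomy in Theorem 1(b) follow from Lemma 9 and Proposition 10, since $\delta\le\alpha_0$. The convergence in Theorem 2(a) follows from (10), Lemma 8 applied to ${\rm sign}(g)W$, and Proposition 10(a).

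Under the hypothesis of Theorem 2(b), (10) forces $k\le C$. For large $N$, the first estimate (20) then verifies the hypothesis of Lemma 11.

It remains to prove the assertions specific to the $\alpha$-pulse model. Its event driven map sends the state just after one spike to the state just after the next. On states with distinct potentials and positive velocities this is a smooth local diffeomorphism, because all crossings are transversal. The splay state is a fixed point, and an orbit with $\tau_n\to hT_N$ converges to it.

We use the invariant manifold theorems for a fixed point of a local diffeomorphism [17]. A convergent orbit eventually lies on a local centre-stable manifold, whose dimension is the number of eigenvalues of modulus at most $1$. An exponentially convergent orbit eventually lies on the local stable manifold, whose dimension is the number of eigenvalues of modulus less than $1$. If either manifold has positive codimension, the union of its preimages is a null set.

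In Theorems 1(a) and 2(a), a set of positive measure converges exponentially. So all eigenvalues lie inside the unit circle. In Theorem 1(b), Lemma 9 gives $\varepsilon q_1\le-c|\varepsilon|$, and Lemma 11 gives an eigenvalue outside the unit circle. So the convergent orbits form a null set. This completes Theorems 1 and 2.

For Corollary 3, note that (10) gives $k^2\lambda_k/\varepsilon=-J/(4\pi^2T)+O(1/k)$ uniformly in $g$. Here $J$ stays away from zero because $F(0)\ne F(1)$. If all $\ell_k<0$, the hypothesis of Theorem 2(a) therefore holds for some $c_0$ and all small $|g|$. If some $\ell_k>0$, that of Theorem 2(b) holds.

For $F=a-u$ we have $Z(\theta)={\rm e}^\theta/(a+g/T)$. With $\alpha$-pulses, (5) becomes

$$\lambda_k=\frac{g\alpha^2({\rm e}^T-1)}{T^2(a+g/T)}\;\frac{\omega_k^2\,(\alpha^2+2\alpha-\omega_k^2)}{(\alpha^2+\omega_k^2)^2(1+\omega_k^2)}.$$

Since $T\to T_0$ as $g\to0$, the threshold is $\alpha_c$. ∎

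## 6 Conclusions

For a nonincreasing, nonconstant velocity field and broad excitatory pulses with $g<1$, the splay state is the only asymptotic regime of neurons that start from distinct potentials. The required pulse width does not grow with the network. No attracting cluster state, partially synchronized state or chaotic state coexists with it. For weak coupling and large $N$, the same holds for any discontinuous field with strictly stable long wavelengths. Theorem 1(a) also shows that moderate inhibition makes the splay state globally attracting when $F$ is increasing and the pulses are broad.

The discontinuity is essential to the proof, because the jump $J$ keeps the $q_k$ away from zero at short wavelengths. Some such hypothesis is necessary: for sinusoidal fields, the constants of motion of Watanabe and Strogatz [16] prevent global convergence when $N\ge4$.

The theorems do not cover $|g|\alpha$ of order one, strong inhibition, or pulses that start with a jump. Theorem 1(b) does not identify the limiting cluster structure. A global description of the partial synchronization [3] that appears beyond $\alpha_c$ also remains open.

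## Appendix A. The interaction function

We prove Lemma 5. For $0\le t\le C$ and $|S-T|\le T/2$, write

$$\sum_{q\ge0}K(t+qS)=\int_0^\infty K(t+qS)\,dq+\frac{K(t)}2+\mathcal R(t,S).$$

Then $\partial_t^i\partial_S^j\mathcal R$ is the error of the trapezoidal rule for $f(q)=q^jK^{(i+j)}(t+qS)$ on $[0,\infty)$. By (6), it is at most $\int|f''|=O(\alpha^{i+2})$. The integral term equals $(1-\int_0^tK)/S$. Hence

$$b(t,S)=\alpha^{-2}\Big(\sum_{q\ge0}K(t+qS)-\frac1S\Big)$$

and each of its derivatives are $O(1)$. Moreover $\partial_tb=\kappa'(0)(\tfrac12-t/S)+O(\alpha)$, together with its $t$-derivatives.

On $[0,S]$ we have $K_S=1/S+\alpha^2b$. For $0\le x\le1$, therefore,

$$W(x,S)=-\int_0^{Sx}\partial_tb(t-Sx+S,S)Z(t)\,dt-\int_{Sx}^S\partial_tb(t-Sx,S)Z(t)\,dt .$$

This proves the derivative bounds. It also gives $W=W_0+O(\alpha)$, with

$$W_0(x)=\kappa'(0)\int_0^T\Big(\Big\{\frac tT-x\Big\}-\frac12\Big)Z(t)\,dt=\kappa'(0)\Big(\int_0^{Tx}Z-x\int_0^TZ\Big)+{\rm const},$$

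where braces denote the fractional part.

Inserting the Fourier series of $K_T$ in (9) gives $\varepsilon\int_0^1W\cos2\pi kx\,dx=-T\lambda_k$. Two integrations by parts give the first identity in (10).

Finally, $K_T''$ is a bounded function plus atoms of mass $\alpha^2\kappa'(0)$ at the multiples of $T$. On $(0,1)$, $W'(x)$ is thus $\kappa'(0)TZ(Tx)$ plus a continuous periodic function. This gives the value of $J$. ∎

## Appendix B. Expansion along a spike train

We prove Proposition 6. The notation $\mathcal O$ is also used for functions with values in a Banach space. The weight is $m=m_n$ unless stated otherwise. The following rules come from the product rule, the chain rule, Taylor's formula and the Cauchy–Schwarz inequality.

- Products satisfy $\mathcal O(a)\mathcal O(a')=\mathcal O(aa')$.
- A bounded map with bounded Lipschitz derivative sends $\mathcal O(1)$ to $\mathcal O(1)$.
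- Let $\Psi$ be smooth with bounded derivatives on a convex set. If $f=\mathcal O(1)$ and $f_1=\mathcal O(a)$ with $|a|\le C$, then $\Psi(f+f_1)-\Psi(f)=d\Psi(f)f_1+\mathcal O(a^2)=\mathcal O(a)$.
- An average of terms $\mathcal O(a)$ with different weights is $\mathcal O(a)$, with weight their root mean square.

The triple $\mathbf s=(s_1,s_N,s_{N+1})$ is $\mathcal O(1)$. Both $S-T$ and $s_{N+1}-S-s_1$ are $\mathcal O(\varepsilon)$. For $1\le j\le N$, $s_j=\mathcal O(1)$ with weight $|\eta_j|$, and the root mean square of these weights is at most $Cm$.

### B.1 Removing the small denominators

Let $\vartheta:[0,3]\to\mathbb R$ be piecewise affine, with values $0,s_1,s_N,s_{N+1}$ at $0,1,2,3$. Put $A(t)=\int_0^te$. The *data* of the field $e$ are

$$\mathbf a=(A\circ\vartheta,\,a_0,\,a_N)\in C[0,3]\times\mathbb R^2,$$

where $a_0$ and $a_N$ are the means of $e$ over $[0,s_1]$ and $[s_N,s_{N+1}]$.

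The potentials $v_i=\Theta^{-1}\circ\theta_i\circ\vartheta$ solve

$$v_i(\sigma)=A(\vartheta(\sigma))-A(\vartheta(i))+\int_i^\sigma\vartheta'\,\mathcal F(v_i),\qquad i=0,1.$$

By smooth dependence on parameters and Gronwall's inequality, they are smooth functions of $(\mathbf s,\mathbf a)$ with bounded derivatives.

Write $f[v,v']=\int_0^1f'(v+\sigma(v'-v))\,d\sigma$ for the divided difference. The two fractions in the definition of $L_n$ are, respectively,

$$\Theta[v_0(2),v_1(2)]\Big(a_0+\int_0^1\mathcal F(v_0)\Big)\exp\Big((s_N-s_1)\int_1^2\mathcal F[v_0,v_1]\Big)$$

and

$$\Theta[v_1(2),v_1(3)]\Big(a_N+\int_2^3\mathcal F(v_1)\Big).$$

Both are bounded away from zero for small $\mathbf a$, however short the intervals are. Thus $L_n=\Psi(\mathbf s,\mathbf a)$ and $Q_n=\Psi_1(\mathbf s,\mathbf a)$, where $\Psi$ and $\Psi_1$ do not depend on $N$. They have bounded derivatives on the convex set $0<s_1<s_N<s_{N+1}\le C$, $\|\mathbf a\|\le c$. For zero field $\theta_i=t-s_i$, so

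$$\Psi(\mathbf s,0)=0,\qquad\Psi_1(\mathbf s,0)=S. \tag{26}$$

### B.2 Comparison with a periodic field

On $[0,s_{N+1}]$ we have $e=e_1+e_2$, where

$$e_1(t)=g\Big(\frac1S-\frac1T\Big)+\varepsilon h\sum_{j=1}^Nb(t-s_j+S,S)+gh\sum_{j=1}^NK(t-s_j),$$

$$e_2(t)=gh\sum_{j=0}^{N-1}\sum_{q\ge1}\big[K(t-s_{j-qN})-K(t-s_j+qS)\big].$$

The field $e_1$ replaces the past by periodic copies of the current cycle. We use these formulas for all $0\le t\le C$.

*The data of $e_1$ are $\mathcal O(\varepsilon)$.* The first two terms are smooth. The last term vanishes on $[0,s_1]$ and is smooth for $t\ge S$. Its contribution to $A\circ\vartheta$ involves only the primitive of $K$, whose $C^{1,1}$ norm on bounded intervals is $O(\alpha^2)$. The rules above give the claim. Since $e_1$ is smooth for $t\ge S$, they also show that moving the last node from $s_{N+1}$ to $S+s_1$ changes these data by $\mathcal O(\varepsilon^2)$.

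*The field $e_2$ is almost constant.* Put $\Delta_{jq}=\sum_{l=1}^q(p_{n+j-lN}-p_n)$, so that $s_{j-qN}=s_j-qS-\beta\Delta_{jq}$. The bracket in $e_2$ equals

$$\beta\Delta_{jq}\int_0^1K'(t-s_j+qS+\sigma\beta\Delta_{jq})\,d\sigma .$$

Introduce the weights

$$m_{jq}^2=\eta_j^2+\varepsilon^{-2}\Big(p_n^2+\frac1q\sum_{l=1}^qp_{n+j-lN}^2\Big).$$

Then $|\Delta_{jq}|\le Cq|\varepsilon|\min(1,m_{jq})$. The argument of $K'$ is positive and at least $c(q-1)$. It is affine in $\beta$, with slope at most $C(1+q|\varepsilon|)m_{jq}$ in absolute value. Each derivative of $K$ gains a factor $\alpha$, and powers of $\alpha q$ are absorbed by the exponential decay. So the $i$-th time derivative of the bracket is $\mathcal O(\varepsilon q\alpha^{2+i}{\rm e}^{-c\alpha q})$ with weight $m_{jq}$.

By (12),

$$\sum_qq\alpha^2{\rm e}^{-c\alpha q}\le C,\qquad\sum_qq\alpha^2{\rm e}^{-c\alpha q}\,h\sum_jm_{jq}^2\le Cm^2 .$$

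It follows that $\partial_t^ie_2=\mathcal O(g\alpha^i\varepsilon)$ for $i\le2$, uniformly in $t$. Hence $e_2(0)=\mathcal O(\varepsilon)$, and the data of $e_2-e_2(0)$ are $\mathcal O(\varepsilon\delta)$.

Let $\hat{\mathbf s}=(s_1,S,S+s_1)$ and $\hat e=e_1+e_2(0)$. Let $\hat{\mathbf a}$ be the data of $\hat e$ at the nodes $\hat{\mathbf s}$. We have shown that

$$\mathbf a=\mathcal O(\varepsilon),\qquad\mathbf s-\hat{\mathbf s}=\mathcal O(\varepsilon),\qquad\mathbf a-\hat{\mathbf a}=\mathcal O(\varepsilon\delta).$$

With (26), this gives $Q_n=S+\mathcal O(\varepsilon)$ and

$$L_n=\partial_{\mathbf a}\Psi(\hat{\mathbf s},0)\,\hat{\mathbf a}+\mathcal O(\varepsilon\delta).$$

### B.3 The leading term

To first order in the field, $\theta_i(t)=t-s_i+\int_{s_i}^t\hat e(t')Z(t'-s_i)\,dt'$. Substitution in the definition of $L_n$ gives

$$\partial_{\mathbf a}\Psi(\hat{\mathbf s},0)\,\hat{\mathbf a}=-\frac1{s_1}\int_0^S\big[\hat e(t+s_1)-\hat e(t)\big]Z(t)\,dt .$$

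On $[0,S+s_1]$, the field $\hat e$ is a constant plus $gh\sum_{j=1}^NK_S(t-s_j)$. By (9), the last expression equals

$$\varepsilon h\sum_{j=1}^N\int_0^1W\Big(\frac{s_j-\sigma s_1}S,\,S\Big)d\sigma .$$

Replacing the second argument of $W$ by $T$ costs $\mathcal O(\varepsilon^2)$. This proves (15).

### B.4 The period

Variation of constants gives

$$Q_n'(\beta)=(1+O(\varepsilon))\,p_n+\int_0^S\partial_\beta e(t)\,Z(\theta_0(t))\exp\Big(\int_t^Se\,Z'(\theta_0)\Big)dt .$$

The integral is at most $\big(\int_0^TZ+C|\varepsilon|\big)\sup|\partial_\beta e|$ in absolute value.

Put $\Sigma_{jl}=\sum_{q\ge l}K'(t-s_{j-qN})$. Since $\eta_{j-qN}=\eta_j-\sum_{l=1}^qp_{n+j-lN}$, we have, for almost every $t\in[0,S]$,

$$\partial_\beta e=-gh\sum_{j=0}^{N-1}\Big(\eta_j\Sigma_{j0}-\sum_{l\ge1}p_{n+j-lN}\,\Sigma_{jl}\Big).$$

For $q\ge1$, the number $t-s_{j-qN}$ is positive and equals $qT+O(1+q|\varepsilon|)$. Hence

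$$K'(t-s_{j-qN})=\frac{K((q+1)T)-K(qT)}T+O(\alpha^3{\rm e}^{-c\alpha q}).$$

Summing over $q$ gives $\Sigma_{jl}=-K(lT)/T+O(\alpha^2{\rm e}^{-c\alpha l})$ for $l\ge1$, and $\Sigma_{j0}=O(\alpha^2)$. Therefore (16) holds with

$$w_l=\Big(\int_0^TZ+C|\varepsilon|\Big)\Big(\frac{|g|K(lT)}T+C|\varepsilon|{\rm e}^{-c\alpha l}\Big).$$

By (7), $\sum_lK(lT)\le1/T+C\alpha^2$. So $\sum w_l\le|G|+C\delta$. ∎
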